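# Maximum Entropy Approximation of Pareto-Type Distributions via Fractional Moments: Spurious Modes and Tail Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fractional moments are often recommended as constraints in the maximum entropy (MaxEnt) approximation of heavy-tailed distributions, and convergence in entropy has been taken as evidence that the approximation does not oscillate in the tails. This paper counts the oscillations. Let $f$ be a positive continuous density on $(0,\infty)$ with power-law behavior at both ends. Let $f_n$ be its MaxEnt approximation from $n$ exact moments, whose orders stay below a fixed bound smaller than the tail index $b$. If $\ln f(e^t)$ is not an entire function of exponential type, the number of modes of $f_n$ tends to infinity for every choice of orders. If, in addition, the orders are nested or entropy-optimal, then along a subsequence $f_n$ has $n/2+o(n)$ modes, asymptotically the largest number possible, and $f_n(x)=\exp(-x^{b+o(1)})$ for most values of $\ln x$ in an interval of length comparable to $n$. Nevertheless, for every choice of orders, the relative error of the tail probabilities tends to zero as long as $\ln x=o(n)$. Along the same subsequence, this range is sharp.

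**Keywords:** maximum entropy; fractional moments; heavy tails; spurious modes; Tchebycheff systems

**MSC:** 62E17; 44A60; 41A30; 94A17

## 1. Introduction

Finitely many expectations do not determine a distribution, and the principle of Jaynes [1] selects the compatible density of largest entropy $h_f=-\int f\ln f$. When the data on a positive random variable $X$ are the fractional moments $E(X^{\alpha_j})$, with $0=\alpha_0<\alpha_1<\dots<\alpha_n$, the selected density is

$$f_n(x)=\exp\Big\{-\sum_{j=0}^n\lambda_jx^{\alpha_j}\Big\}.\tag{1}$$

The orders may be prescribed, or chosen to minimize the residual entropy $h_{f_n}-h_f$ [2]. The method is widely used in reliability analysis [3], where the tail is the main object of interest.

Alibrandi and Mosalam [4] objected that MaxEnt densities oscillate in the tails. Novi Inverardi and Tagliani ([5], Section 4.2) replied that convergence in entropy, with optimally chosen fractional moments, disproves this objection. They added that oscillations would not in any case spoil expected values and probabilities. This exchange raises a question that seems not to have been asked: *how many modes does $f_n$ have?*

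We answer it for densities with power-law behavior at zero and infinity, and for orders bounded away from the tail index.

1. For all choices of orders, tail probabilities are asymptotically exact while $\ln x=o(n)$ (Theorem 1).
2. For all choices of orders, the number of modes tends to infinity, provided $\ln f(e^t)$ is not entire of exponential type (Theorem 2).
3. Whenever discarding some $o(n)$ of the moments raises the entropy by at least $e^{-o(n)}$, the density $f_n$ is a comb of $n/2+o(n)$ peaks (Theorem 3). For nested or optimal orders, this happens along a subsequence under the proviso of item 2 (Theorem 4).

Section 2 gives the setting and discusses earlier work. Section 3 collects the tools. Section 4 treats arbitrary orders, and Section 5 treats nested and optimal ones.

## 2. The Role of the Tails in the MaxEnt Setup

Throughout, $f$ is a positive continuous density on $(0,\infty)$ with

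$$f(x)\sim c_-x^{a-1}\quad(x\to0),\qquad f(x)\sim c_+x^{-b-1}\quad(x\to\infty),\tag{2}$$

where $a,b,c_\pm>0$. The Lomax, Burr, log-logistic and $F$ families are of this kind. As in Lin's characterization theorem [6], we fix an order $A\in(0,b)$, so that $E(X^A)<\infty$. A set $\Lambda=\{0=\alpha_0<\dots<\alpha_n\le A\}$ with $n\ge1$ is called *admissible*. A *mode* is a local maximum in $(0,\infty)$.

Earlier results say little about the shape of $f_n$ in this setting. Uniform approximation of smooth log-densities is known on bounded intervals [7]. On the half-line, Ref. [5] gives the absolute bound $|F_n-F|\le\sqrt{2(h_{f_n}-h_f)}$ for the distribution functions. That integer moments constrain tail probabilities much more than densities was stressed by Lindsay and Basak [8]. Zabolotnii [9] notes that finitely many powers cannot produce algebraic decay, and reports that fractional powers recover the body but not the tail of Cauchy data. We know of no earlier asymptotic count of the modes of (1).

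Our methods have classical sources. Theorems 3 and 4 are in the spirit of the Jentzsch–Szegő theorems for best approximants [10]. Lemma 3 contains an infinite–finite range inequality of Mhaskar–Saff type (see [11]). Blaschke products are a standard tool for Müntz systems [12], and extremal band-limited functions are a standard tool in Tauberian arguments [13].

We work with $t=\ln x$ and put

$$\varphi(t)=\ln f(e^t),\qquad p(t)=e^{t+\varphi(t)},\qquad W(t)=\min(e^{at},e^{-bt}).$$

By (2), $p/W$ is bounded above and away from zero. For a finite set $M$, let $\mathcal E(M)$ be the real span of $\{e^{\alpha t}:\alpha\in M\}$. For a compact interval $R$, write

$$\|T\|=\int_{\mathbb R}|T|W\,dt,\qquad \|T\|_R=\max_R|T|W.$$

The positive constants $c,C$ may change from line to line. They, and the $o(n)$ terms in Proposition 1, depend on $f$, $A$ and any fixed parameters, but never on the orders.

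The next lemma is the usual dual description of the MaxEnt density (compare [5,14]).

**Lemma 1.** *For admissible $\Lambda$, the functional $\mathcal L(P)=\int e^{t+P}dt-1-\int Pp\,dt$ has a unique minimizer $P_\Lambda$ on $\mathcal E(\Lambda)$. The function $f_\Lambda(x)=e^{P_\Lambda(\ln x)}$ is a density with the same moments as $f$ of orders $\alpha_0,\dots,\alpha_{n-1}$. Either the last moment agrees too, or $\lambda_n=0$. Its entropy is $h_\Lambda=-\int f\ln f_\Lambda$, and*

$$\|P_\Lambda-\varphi\|\le C(\sqrt D+D),\qquad D=h_\Lambda-h_f\ge0.\tag{3}$$

**Proof.** With $u=P-\varphi$,

$$\mathcal L(P)-h_f=\int(e^u-1-u)p\ge\frac13\int\min(u^2,|u|)\,p.\tag{4}$$

Thus $\mathcal L$ is coercive. It is also lower semicontinuous, strictly convex and not identically infinite, so it has a unique minimizer.

Put $d\mu_\Lambda=e^{t+P_\Lambda}dt$. One-sided differentiation gives $\int T\,d\mu_\Lambda\ge\int Tp$ for every $T\in\mathcal E(\Lambda)$ that is bounded above. The choice $T=-e^{\alpha_nt}$ shows that the last moment is finite. The choices $T=\pm e^{\alpha_jt}-\eta e^{\alpha_nt}$, with $\eta\downarrow0$, match the others. If $\lambda_n>0$, two-sided differentiation matches the last one. In either case $\int P_\Lambda d\mu_\Lambda=\int P_\Lambda p$. Hence $h_\Lambda=\mathcal L(P_\Lambda)$, and (4) gives (3). □

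So $f_\Lambda$ is the MaxEnt density when that exists. Otherwise it is the MaxEnt density with the last constraint omitted, which agrees with the convention of ([5], Theorem 4).

From now on, $\Lambda_n$ is any admissible set with $n$ positive orders, and $f_n,P_n,\mu_n$ are the corresponding objects. No relation between different $\Lambda_n$ is assumed before Section 5.

## 3. T-Systems and Exponential Sums

### 3.1. Classical Facts

The exponentials form an extended Tchebycheff system (T-system). We use three consequences [12,15], for a compact interval $R=[t_-,t_+]$.

**(T1)** A nonzero element of $\mathcal E(M)$ has at most $|M|-1$ real zeros, counted with multiplicity. Applied to $P_n'$, this shows that $f_n$ has at most $n/2$ modes.

**(T2)** If $|M|=2m$, there is a positive measure $\nu$ with $m$ atoms, all interior to $R$, such that $\int T\,d\nu=\int_RTW$ on $\mathcal E(M)$. This is the lower principal representation.

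**(T3)** There is $Q_M\in\mathcal E(M)$ with $\|Q_M\|_R=1$ such that $Q_MW$ takes the values $\pm1$ alternately at $|M|$ points of $R$. Its zeros are $|M|-1$ simple zeros interior to $R$.

**Lemma 2.** *Let $\emptyset\ne M'\subset M$. For $t\ge t_+$ and $T\in\mathcal E(M)$,*

$$|T(t)|\le\|T\|_R|Q_M(t)|,\qquad\left|\frac{Q_{M'}(t)}{Q_M(t)}\right|\le\left|\frac{Q_{M'}(t_+)}{Q_M(t_+)}\right|.$$

*The same holds for $t\le t_-$, with $t_-$ in place of $t_+$.*

**Proof.** If $\|T\|_R<1$, then $Q_M\pm T$ have all their zeros between the alternation points. Beyond those points they keep the sign of $Q_M$, which gives the first inequality.

For the second it suffices to take $|M'|=k$ and $|M|=k+1$. Make both functions positive at $t_+$, and let $\gamma\in(0,1]$ be their ratio there. If $\gamma=1$, use the first inequality. Otherwise $Q_{M'}-\gamma Q_M$ has $k-1$ zeros between the alternation points of $Q_{M'}$ and is positive at the last of those points. By (T1), its zero at $t_+$ is simple and is the only remaining one. It is therefore negative for $t>t_+$. □

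### 3.2. The Strip of Finite Moments

Below, $n$ is large, $M\subset[0,A]$ and $|M|\le2n+1$. Let $S=\{-a<\operatorname{Re}s<b\}$ and $\kappa=\pi/(a+b)$. The Blaschke product of $S$ with zeros $M$ is

$$B_M=\prod_{\alpha\in M}B_\alpha,\qquad B_\alpha(s)=\frac{\sin(\kappa(s-\alpha)/2)}{\sin(\kappa(s+\alpha+2a)/2)}.$$

Define

$$\tau_M^+(\omega)=\sum_{\alpha\in M}\frac{\kappa\sin\kappa(b-\alpha)}{\cosh\kappa\omega-\cos\kappa(b-\alpha)},\tag{5}$$

and define $\tau_M^-$ in the same way, with $a+\alpha$ in place of $b-\alpha$. Put

$$H_M^\pm=\tau_M^\pm(0),\qquad R_M=[-H_M^--n^{2/3},\ H_M^++n^{2/3}].$$

For $M=\Lambda_n$ we write $\tau_n^\pm$ and $H_n^\pm$. The identity

$$|B_\alpha(u+i\omega)|^2=\frac{\cosh\kappa\omega-\cos\kappa(u-\alpha)}{\cosh\kappa\omega-\cos\kappa(u+\alpha+2a)}$$

and direct calculation give the following facts, where $\sigma_0=\frac12\min(a,b-A)$.

**(B1)** $|B_\alpha|=1$ on $\partial S$, and $|B_\alpha'(\alpha)|\ge\kappa/2$. On each compact subset of $S$, $|B_\alpha|\le e^{-c}$.

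**(B2)** $|B_M(s)|\ge\exp(-Cne^{-\kappa|\operatorname{Im}s|})$ for $s\in\overline S$ with $|\operatorname{Im}s|\ge1$.

**(B3)** $\ln|B_M(b+\sigma+i\omega)|=\sigma\tau_M^+(\omega)+O(n\sigma^2)$, uniformly for $|\sigma|\le\sigma_0$ and real $\omega$. The same holds at $-a-\sigma+i\omega$ with $\tau_M^-$.

**(B4)** The functions $\tau_M^\pm$ are even, decreasing in $|\omega|$ and comparable to $|M|e^{-\kappa|\omega|}$. Their derivatives are $O(n)$, and

$$\int_0^\infty\tau_M^+=\pi\sum_{\alpha\in M}\frac{a+\alpha}{a+b},\qquad\int_0^\infty\tau_M^-=\pi\sum_{\alpha\in M}\frac{b-\alpha}{a+b}.\tag{6}$$

We give one-sided arguments for $t>0$. Those for $t<0$ follow by exchanging the two edges of $S$.

Fix a positively oriented rectangle $\Gamma\subset S$ around $[0,A]$, and $K>1$ such that $|B_\alpha|\ge1/K$ on $\Gamma$ for all $\alpha\in[0,A]$. For $T=\sum_{\alpha\in M}c_\alpha e^{\alpha t}$, set

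$$r_T(s)=\sum_{\alpha\in M}\frac{c_\alpha}{s-\alpha},\qquad g_T=r_TB_M,\qquad[T]_M=\max_\Gamma|g_T|.$$

The number $[T]_M$ plays the part of a normalized leading coefficient.

**Lemma 3.** *Let $T\in\mathcal E(M)$.*

*(a) $|g_T|\le\|T\|$ on $\overline S$.*

*(b) For every $\varepsilon>0$ and complex $z$, $|T(z)|\le C_\varepsilon\|T\|\exp(\varepsilon n+C_\varepsilon|z|)$.*

*(c) For $\pm t\ge0$ and $0\le\sigma\le\sigma_0$,*

$$|T(t)|W(t)\le Cn\|T\|\exp\{-\sigma(|t|-H_M^\pm)+Cn\sigma^2\}.$$

*In particular,*

$$\sup_{\mathbb R}|T|W\le Cn\|T\|,\qquad\|T\|\le2\int_{R_M}|T|W.\tag{7}$$

**Proof.** We have $r_T(s)=\int_0^\infty Te^{-st}dt$ for $\operatorname{Re}s>A$, and $r_T(s)=-\int_{-\infty}^0Te^{-st}dt$ for $\operatorname{Re}s<0$. Hence $|g_T|\le\|T\|$ on $\partial S$. Since $g_T$ is analytic in $\overline S$ and tends to zero at infinity, (a) follows.

Next use

$$T(z)=\frac1{2\pi i}\oint\frac{g_T(s)}{B_M(s)}e^{sz}ds.$$

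For (b), take a rectangle with vertical sides on $\partial S$. By (B2), its height can be fixed so that $|B_M|\ge e^{-\varepsilon n}$ on it. For (c), take the sides $\operatorname{Re}s=-a$, $\operatorname{Re}s=b-\sigma$ and $\operatorname{Im}s=\pm n$, and use (B1)–(B3). The choices $\sigma=0$ and $\sigma=n^{-1/2}$ give (7). □

The next lemma is the source of the oscillations. A sum whose leading coefficient is not exponentially small must be nearly as large as $1/W$ somewhere in every long subinterval of $R_M$.

**Lemma 4.** *For all $\delta,\varepsilon>0$ there is $c>0$ with the following property for large $n$. If $n/2\le|M|\le n+1$, $T\in\mathcal E(M)$, $\|T\|\le1$ and $[T]_M>e^{-cn}$, then*

$$\int_{|t-t_0|\le\delta n}|T|W\,dt\ge e^{-\varepsilon n}\qquad\text{for all }t_0\in R_M.\tag{8}$$

**Proof.** Suppose that (8) fails. By passing to a smaller window, decreasing $\delta$ and using symmetry, we may assume $\delta n\le t_0\le H_M^+$. By (B4), $t_0=\tau_M^+(\omega_0)$ for some $0\le\omega_0\le C_\delta$.

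Put $s_0=b+i\omega_0$ and $\sigma=\operatorname{Re}s-b$. Consider the disk $|s-s_0|\le\eta$, where $\eta\le\min(\sigma_0,\varepsilon/\delta)$. On this disk, (B3) and (B4) give

$$\ln|B_M(s)|=\sigma t_0+O(n\eta^2).\tag{9}$$

Split the Laplace integral at $t_0$:

$$e^{(s-b)t_0}r_T(s)=\Big(\int_0^{t_0}+\int_{t_0}^\infty\Big)T(t)e^{-bt}e^{(s-b)(t_0-t)}dt=\rho_1(s)+\rho_2(s).$$

Since (8) fails, $|\rho_1|\le2e^{-|\sigma|\delta n}$ when $\sigma\le0$, and $|\rho_2|\le2e^{-\sigma\delta n}$ when $\sigma\ge0$. When $\sigma\le0$, Lemma 3(a) and (9) also give $|\rho_1+\rho_2|\le e^{Cn\eta^2}$. Therefore, on the whole disk,

$$\ln|\rho_2|\le\ln3+Cn\eta^2-\delta n\max(\sigma,0).$$

The mean of $\max(\sigma,0)$ on the boundary circle is $\eta/\pi$. The normalized Poisson kernel is at least $1/3$ on the disk $|s-s_0|\le\eta/2$. On that disk, consequently,

$$|\rho_2|\le3\exp\{Cn\eta^2-\delta n\eta/(3\pi)\}.$$

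On the smaller disk with center $s_0-\eta/4$ and radius $\eta/8$, the bound on $\rho_1$ and (9) now yield

$$|g_T|\le5\exp\{2Cn\eta^2-\delta n\eta/10\}.$$

Fix $\eta$ so small that this decays exponentially. Since $|g_T|\le1$ on $S$, the two-constants theorem [16] gives $[T]_M\le e^{-cn}$. The constant is uniform because $\omega_0$ is bounded. □

## 4. Tail Behavior of the MaxEnt Solution

### 4.1. Consequences of the Moment Constraints

We first show what the moments impose on an arbitrary positive measure.

**Proposition 1.** *Fix $\delta,\varepsilon>0$. Let $|M|$ be odd, with $n/2\le|M|\le n+1$, and let $\emptyset\ne M'\subset M$ satisfy $|M\setminus M'|\ge\delta n$. Put $R=R_M$. Let $\mu$ be a positive measure with $\int T\,d\mu=\int Tp$ on $\mathcal E(M)$. Then, for large $n$:*

*(a) $\int_RW^{-1}d\mu\le e^{o(n)}$.*

*(b) $\int_{R^c}|T|\,d\mu\le e^{-cn}\|T\|_R$ for $T\in\mathcal E(M')$.*

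*(c) Let $\Phi(t)=\int e^{st}d\xi(s)$, where $\xi$ is a finite complex measure on $S$ supported at distance at least $\varepsilon$ from $\partial S$. If $\|\Phi\|_R\le n^2$ and $\int(1+|s|)|B_{M'}|\,d|\xi|\le e^{-\varepsilon n}$, then*

$$\Big|\int_R\Phi\,d\mu-\int_R\Phi p\,dt\Big|\le e^{-cn}.$$

**Proof.** (a) Let $\beta=\max M$ and $M_0=M\setminus\{\beta\}$, and let $\nu$ be given by (T2) for $M_0$. For $\gamma\in\{-a,\beta,b\}$, let $L_\gamma$ be $e^{\gamma t}$ minus its Hermite interpolant from $\mathcal E(M_0)$, with double nodes at the atoms of $\nu$.

By (T1), these double zeros exhaust the zeros of $L_\gamma$. The term $e^{\gamma t}$ dominates at one end of the line, so $L_\gamma\ge0$. The function

$$G(s)=\int_Re^{st}W\,dt-\int e^{st}d\nu$$

vanishes on $M_0$ and satisfies $G(\gamma)=\int_RL_\gamma W\ge0$. For $\gamma=-a,b$, this gives $\int e^{\gamma t}d\nu\le|R|$. Hence $|G|\le2|R|$ on $\partial S$, and the Phragmén–Lindelöf principle gives $|G|\le2|R||B_{M_0}|$ on $S$. By (7) and (B1),

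$$\|L_\beta\|\le2G(\beta)\le Cn|B_{M_0}(\beta)|\le Cn|B_M'(\beta)|=Cn|g_{L_\beta}(\beta)|\le Cn[L_\beta]_M.$$

Thus Lemma 4 applies to $L=L_\beta/\|L_\beta\|$.

For fixed $\eta>0$, the function $\int_{|u|\le\eta n}L(t+u)\,du$ belongs to $\mathcal E(M)$. By Lemma 4 and the Lipschitz continuity of $\ln W$, it is at least $e^{-C\eta n}/W$ on $R$. Its norm is at most $2\eta ne^{C\eta n}$. Here $C$ does not depend on $\eta$. Rescaling and letting $\eta\to0$ slowly, we obtain $U\in\mathcal E(M)$ with

$$U\ge0\text{ on }\mathbb R,\qquad UW\ge1\text{ on }R,\qquad\|U\|\le e^{o(n)}.\tag{10}$$

Since $\int U\,d\mu=\int Up$, (a) follows.

(b) By (7), $\|Q_M\|$ and $\|Q_{M'}\|$ are $O(n)$. Since $H_M^\pm-H_{M'}^\pm\ge c\delta n$, Lemma 3(c) for $M'$, with a small fixed $\sigma$, gives $|Q_{M'}|W\le e^{-cn}$ at both endpoints of $R$. At those endpoints, Lemma 2, (7) and (10) give $|Q_M|W\ge1/\|U\|_R\ge e^{-o(n)}$. By Lemma 2 again,

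$$|T|\le\|T\|_R|Q_{M'}|\le e^{-cn}\|T\|_R|Q_M|\quad\text{on }R^c.$$

Because $|M|$ is odd, $Q_M$ has a single sign on $R^c$. Consequently,

$$\int_{R^c}|Q_M|\,d\mu\le\Big|\int Q_Mp\Big|+\int_RW^{-1}d\mu\le e^{o(n)},$$

which proves (b).

(c) For $s$ in the support of $\xi$, the residue theorem gives

$$e^{st}-\sum_{\alpha\in M'}\frac{B_{M'}(s)\,e^{\alpha t}}{B_{M'}'(\alpha)(s-\alpha)}=\frac{B_{M'}(s)}{2\pi i}\oint\frac{e^{\zeta t}\,d\zeta}{B_{M'}(\zeta)(\zeta-s)}.$$

Take the rectangle with vertical sides on $\partial S$ and horizontal sides at $\pm(n+|s|)$. The right side is then at most $C(n+|s|)|B_{M'}(s)|/W(t)$ in modulus.

Integration against $\xi$ produces a sum $T$, with exponents in $M'$ and complex coefficients, such that $\|\Phi-T\|_R\le Cne^{-\varepsilon n}$. The moment equalities give

$$\int_R\Phi\,(d\mu-p\,dt)=\int_R(\Phi-T)(d\mu-p\,dt)-\int_{R^c}T\,(d\mu-p\,dt).$$

Apply (a) and (b) to both $\mu$ and $p\,dt$. □

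We use the proposition as follows. Let $\Lambda$ be admissible, with $3n/4\le|\Lambda|\le n+1$, and let $0<\delta\le1/4$. Delete the largest one or two elements of $\Lambda$ to obtain a set $M$ of odd cardinality. Delete the $\lceil\delta n\rceil$ largest elements of $M$ to obtain $M'$. We call $(M,M')$ the *pair attached to* $(\Lambda,\delta)$.

By Lemma 1, Proposition 1 applies to $\mu_\Lambda$. Taking $T=1$ and $T=(e^{\alpha t}-1)/\alpha$ in (b), with $0<\alpha\in M'$, we obtain for every $\mu$ as in the proposition

$$\int_{R^c}(1+\max(t,0))\,d\mu\le e^{-cn}.\tag{11}$$

We need convergence in entropy (compare [5], Theorem 6) for orders that may change with $n$.

**Lemma 5.** *We have $\mu_n\to p\,dt$ weakly, $h_{f_n}\to h_f$ and $\|P_n-\varphi\|\to0$. In particular, $\|P_n\|\le C$ for large $n$.*

**Proof.** Use the pair attached to $(\Lambda_n,1/4)$. By (B1) and Proposition 1(c), $\int_Re^{st}d\mu_n\to\int e^{st}p$ for each $s\in S$. With (11), imaginary $s$ give weak convergence, and $s=b/2$ gives uniform integrability of $\ln(1+e^t)$.

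For $w(x)=(1+x)^{-2}$,

$$h_{f_n}=2\int f_n\ln(1+x)-\int f_n\ln(f_n/w).$$

The Kullback–Leibler divergence is weakly lower semicontinuous, so $\limsup h_{f_n}\le h_f$. Now apply (3). □

### 4.2. Convergence of Tail Probabilities

We use Selberg's functions [17]. For $\omega,\ell>0$ there are continuous integrable functions $\psi_\pm$, with Fourier transforms $\int\psi_\pm(t)e^{-ivt}dt$ supported in $[-\omega,\omega]$, such that

$$\psi_-\le\mathbf 1_{[0,\ell]}\le\psi_+,\qquad\int\psi_\pm=\ell\pm2\pi/\omega.$$

**Lemma 6.** *Fix $\omega,\ell,\delta>0$, and let $0\le t_0\le\tau_n^+(\omega)-\delta n$. The integral below is uniformly bounded, and as $\min(n,t_0)\to\infty$,*

$$\Big|\frac1{c_+}\int_{t_0}^{t_0+\ell}e^{bt}d\mu_n-\ell\Big|\le\frac{2\pi}\omega+o(1).\tag{12}$$

*The same holds on $[-t_0-\ell,-t_0]$, with $\tau_n^-$, $c_-$ and $e^{-at}$.*

**Proof.** Use the pair attached to $(\Lambda_n,\delta')$, with $\delta'$ so small that $t_0\le\tau_{M'}^+(\omega)-\delta n/2$. For $|v|\le\omega$ and $z=-\sigma+iy$, with $0<\sigma\le\sigma_0$,

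$$\Phi_v(t):=e^{(b+iv)t-(t-t_0)^2/n}=\sqrt{\frac n{4\pi}}\int_{\mathbb R}e^{(b+iv+z)t}e^{-zt_0+nz^2/4}dy.$$

By (B3) and (B4),

$$\begin{aligned}\ln\big|B_{M'}(b+iv+z)e^{-zt_0+nz^2/4}\big|&\le n\big(-\sigma\delta/2+C\sigma|y|+C\sigma^2-y^2/4\big)\\&\le n\big(-\sigma\delta/2+C\sigma^2-y^2/8\big).\end{aligned}$$

Also $\|\Phi_v\|_R\le1$. For a small fixed $\sigma$, Proposition 1(c) therefore applies uniformly in $v$. Fourier inversion gives

$$\int_R\psi_\pm(t-t_0)\Phi_0\,d\mu_n=\int_R\psi_\pm(t-t_0)\Phi_0\,p\,dt+O(e^{-cn}).$$

The function $e^{bt}p(t)$ is bounded and tends to $c_+$ at $+\infty$. So the right side is bounded, and it tends to $c_+(\ell\pm2\pi/\omega)$ by dominated convergence. The Gaussian factor tends to one on $[t_0,t_0+\ell]$, and (12) follows. □

Write $\bar F=1-F$ and $\bar F_n=1-F_n$.

**Theorem 1.** *Assume (2), and let the admissible sets $\Lambda_n$ be arbitrary. If $x_n\ge1$ and $\ln x_n=o(n)$, then*

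$$\sup_{0<x\le x_n}\Big|\frac{\bar F_n(x)}{\bar F(x)}-1\Big|\to0.$$

**Proof.** Lemma 5 covers bounded $x$, so let $x=e^{t_0}$ with $t_0\to\infty$ and $t_0=o(n)$. By (B4), Lemma 6 applies near $t_0$ for every fixed $\omega$, with a suitable $\delta$. The measures $e^{bt}d\mu_n$, translated by $-t_0$, thus converge on bounded intervals to $c_+dt$. For fixed $k$ it follows that

$$e^{bt_0}\mu_n([t_0,t_0+k])\to c_+(1-e^{-bk})/b.$$

Lemma 6 with $\omega=\ell=1$ gives $\mu_n([t,t+1])\le Ce^{-bt}$ for $0\le t\le c_1n$, for some $c_1>0$. Proposition 1(a) and (11) give $\mu_n((c_1n,\infty))\le e^{-cn}$. Hence

$$e^{bt_0}\mu_n((t_0+k,\infty))\le Ce^{-bk}+o(1).$$

Letting $k\to\infty$ shows that $x^b\bar F_n(x)\to c_+/b$, which is also the limit of $x^b\bar F(x)$. □

### 4.3. The Number of Modes

Call $f$ *exceptional* if $\varphi$ extends to an entire function of exponential type, that is, one with $|\varphi(z)|\le Ce^{C|z|}$. None of the families listed after (2) is exceptional, because their functions $\varphi$ have logarithmic singularities off the real axis.

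**Theorem 2.** *Assume (2), and suppose that $f$ is not exceptional. For every sequence of admissible sets $\Lambda_n$, the number of modes of $f_n$ tends to infinity.*

**Proof.** Suppose that this number is bounded along a subsequence. Then so is the number of local minima of $P_n$.

Apply Lemma 6 with $\omega=1$ and $\ell=7$. There are $t^*,c_1>0$ such that every interval of length 7 in $\{t^*\le|t|\le2c_1n\}$ contains a point where $P_n(t)\ge-C(1+|t|)$. Put $\rho=\lfloor c_1n\rfloor$. A bound of the same form then holds whenever $t^*+7\le|t|\le\rho$ and no local minimum lies within distance 7 of $t$.

Since $\int e^{t+P_n}dt=1$, Jensen's inequality gives $\int_k^{k+1}\max(P_n,0)\le C(1+|k|)$. Hence $\int_k^{k+1}|P_n|\le C(1+|k|)$ for all but boundedly many integers $k\in[-\rho,\rho)$. For the remaining $k$, Lemma 5 bounds this integral by $Ce^{C|k|}$. By Jensen's inequality again,

$$\int_{-\rho}^\rho\frac{\ln^+|P_n(t)|}{1+t^2}\,dt\le C.\tag{13}$$

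On $|z|=\rho$, Lemma 3(b) gives $\ln^+|P_n|\le C\rho$. In either half-disk, the semicircle has harmonic measure at most $C|\operatorname{Im}z|/\rho$ at points with $|z|\le\rho/2$. For such nonreal $z$,

$$\ln^+|P_n(z)|\le\frac{|\operatorname{Im}z|}\pi\int_{-\rho}^\rho\frac{\ln^+|P_n(t)|}{|z-t|^2}\,dt+C|\operatorname{Im}z|.$$

For $1\le r\le\rho/4$, the area mean of $|\operatorname{Im}z|/|z-t|^2$ over $|z|\le2r$ is at most $Cr/(1+t^2)$. By (13) and the sub-mean inequality, $\ln^+|P_n|\le Cr$ on $|z|\le r$.

Montel's theorem now gives a subsequential limit that is entire of exponential type. By Lemma 5 it equals $\varphi$ on the real line, a contradiction. □

The sharp count needs one comparison of entropies.

**Lemma 7.** *Let $(M,M')$ be an attached pair, with $\delta$ fixed, and put $J=\{x:\ln x\in R_M\}$. Let each of $q,w$ be either $f$ or a density $f_\Lambda$ sharing with $f$ the moments of orders in $M$. Then, for large $n$,*

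$$h_q+\int_0^\infty f\ln w\le\int_J(f-q)\ln w+e^{-cn}.$$

**Proof.** The inequality $u\ln(v/u)\le v-u$ gives

$$\begin{aligned}-\int_Jq\ln q&\le-\int_Jq\ln w+\int_{J^c}q,\\-\int_{J^c}q\ln q&\le\int_{J^c}\big[2q\ln(1+x)+(1+x)^{-2}\big],\\\int_{J^c}f\ln w&\le\int_{J^c}(f\ln f+w).\end{aligned}$$

The integrals over $J^c$ on the right are exponentially small, by (2), (11) and $H_M^\pm\ge cn$. Add the three inequalities. □

Let $N_n^+$ and $N_n^-$ be the numbers of modes of $f_n$ in $(1,\infty)$ and $(0,1)$.

**Theorem 3** (Main result)**.** *Assume (2). Suppose that, along a sequence of integers $n$, there are admissible sets $\Lambda_n'\subset\Lambda_n$ with*

$$|\Lambda_n\setminus\Lambda_n'|=o(n),\qquad h_{\Lambda_n'}-h_{\Lambda_n}\ge e^{-o(n)}.\tag{14}$$

*Then the following statements hold along that sequence.*

*(i) The density $f_n$ has $n/2+o(n)$ modes. More precisely,*

$$N_n^+=\frac12\sum_{j=1}^n\frac{a+\alpha_j}{a+b}+o(n),\qquad N_n^-=\frac12\sum_{j=1}^n\frac{b-\alpha_j}{a+b}+o(n).\tag{15}$$

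*(ii) For each $\varepsilon>0$ and all $\ln x\in[0,H_n^+]$ outside a set of measure $o(n)$,*

$$\exp(-x^{b+\varepsilon})\le f_n(x)\le\exp(-x^{b-\varepsilon}).$$

*The same holds for $\ln x\in[-H_n^-,0]$, with $(1/x)^{a\pm\varepsilon}$ in place of $x^{b\pm\varepsilon}$.*

*(iii) For each $\varepsilon>0$, $\ \liminf_n\sup_{x\le e^{\varepsilon n}}|\bar F_n(x)/\bar F(x)-1|>0$.*

**Proof.** 1. *We have $[P_n]_{\Lambda_n}\ge e^{-o(n)}$.* Otherwise $[P_n]_{\Lambda_n}\le e^{-\varepsilon n}$ along a subsequence, for some $\varepsilon>0$. Choose $\delta\le1/4$ with $K^{2\delta}\le e^{\varepsilon/2}$, and take the pair attached to $(\Lambda_n',\delta)$. For large $n$ we have $|\Lambda_n\setminus M'|\le2\delta n$, so

$$P_n(t)=\frac1{2\pi i}\oint_\Gamma r_{P_n}(s)e^{st}ds,\qquad\max_\Gamma|r_{P_n}B_{M'}|\le e^{-\varepsilon n/2}.$$

Also $\|P_n\|_R\le Cn$, by (7) and Lemma 5. Apply Proposition 1(c) with $\Phi=P_n$ and $\mu=\mu_{\Lambda_n'}$, and then Lemma 7 with $q=f_{\Lambda_n'}$ and $w=f_n$. This gives $h_{\Lambda_n'}-h_{\Lambda_n}\le e^{-cn}$, contrary to (14).

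2. *Proof of (ii).* It suffices to prove (ii) along a further subsequence of any given subsequence. We may thus assume $H_n^\pm/n\to\theta^\pm>0$. Put

$$I=[-\theta^-,\theta^+],\qquad V(y)=\max(by,-ay),\qquad u_n(z)=\frac1n\ln|P_n(nz)|.$$

The $u_n$ are subharmonic and, by Lemma 3(b), locally uniformly bounded above. By step 1 and Lemma 4,

$$\liminf_n\max_{|y-y_0|\le\delta}(u_n(y)-V(y))\ge0\qquad(y_0\in I,\ \delta>0).\tag{16}$$

We use the compactness theorem for subharmonic functions ([18], Section 3.2). Since (16) rules out locally uniform convergence to $-\infty$, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. On every compact real interval, $\limsup\max(u_n-V)\le\max(u-V)$. Moreover, $\int_Iu_n\to\int_Iu$, because the Riesz measures converge weakly and length measure on $I$ has a continuous logarithmic potential.

By (16) and upper semicontinuity, $u\ge V$ on $I$. On the other hand, (7) gives $u_n\le V+O(n^{-1}\ln n)$ on the real line. Hence $\int_I|u_n-V|\to0$.

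It follows that, outside a subset of $[-H_n^-,H_n^+]$ of measure $o(n)$,

$$\big|\ln|P_n(t)|-V(t)\big|\le\varepsilon|t|\qquad\text{and}\qquad|P_n(t)|\ge n^2.$$

Since $\int e^{t+P_n}dt=1$, the part of that interval where $P_n\ge n^2$ has measure at most $e^{Cn-n^2}$. This proves (ii). It also shows that

$$Z_n=\{t:P_n(t)\le-n^2\}$$

covers $[-H_n^-,H_n^+]$ up to measure $o(n)$.

3. *Proof of (i).* Fix $\eta,\delta>0$ and an integer $k$. Put $\omega_i=i\eta$, and for $1\le i<k$ let

$$I_i=[\tau_n^+(\omega_{i+1}),\ \tau_n^+(\omega_i)-\delta n],\qquad\ell_i=2\pi(1+\delta)/\omega_i.$$

Empty intervals are ignored. By Lemma 6, the integral of $e^{bt}d\mu_n$ over any subinterval of $I_i$ of length $\ell_i$ is bounded away from zero. For large $n$, no such subinterval can lie in $Z_n$.

Thus $Z_n\cap I_i$ has at least $(|I_i|-o(n))/\ell_i$ components. There is a local maximum of $P_n$ between any two consecutive components. Therefore

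$$N_n^+\ge\frac1{2\pi(1+\delta)}\sum_{i=1}^{k-1}\omega_i\big[\tau_n^+(\omega_i)-\tau_n^+(\omega_{i+1})-\delta n\big]-o(n).$$

Summation by parts and (B4) give

$$\sum_{i=1}^{k-1}\omega_i\big[\tau_n^+(\omega_i)-\tau_n^+(\omega_{i+1})\big]\ge\int_0^\infty\tau_n^+-Cn\big(\eta+(1+k\eta)e^{-\kappa k\eta}\big),$$

with $C$ independent of $k$ and $\eta$. Let $n\to\infty$, $\delta\to0$, $k\to\infty$ and $\eta\to0$, in that order. By (6), this yields the lower bound for $N_n^+$ in (15). The bound for $N_n^-$ follows in the same way.

The two main terms add up to $n/2$, while $N_n^++N_n^-\le n/2$ by (T1). Both lower bounds are therefore asymptotic equalities.

4. *Proof of (iii).* We may take $\varepsilon$ so small that $\varepsilon n\le H_n^+$. The set $Z_n\cap[\varepsilon n/2,\varepsilon n]$ has measure $\varepsilon n/2-o(n)$ and, by (T1), at most $n$ components. It thus contains an interval $[t,t+\varepsilon/3]$.

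Between $e^t$ and $e^{t+\varepsilon/3}$, the function $\bar F_n$ decreases by at most $e^{Cn-n^2}=o(\bar F(e^t))$, while $\bar F$ is multiplied by $e^{-b\varepsilon/3}+o(1)$. At one of these two points the relative error is at least $\tanh(b\varepsilon/6)-o(1)$. □

## 5. Optimal Choice of the Orders and the Choice of $n$

It remains to decide when (14) occurs. Call the orders *nested* if $\Lambda_{n-1}\subset\Lambda_n$ for all $n$. This covers a fixed sequence of orders, as well as orders added one at a time by any rule. Call them *optimal* if, for some $\gamma>0$ and all large $n$,

$$h_{\Lambda_n}\le\inf\{h_\Lambda:\Lambda\text{ admissible},\ |\Lambda|=n+1\}+e^{-\gamma n}.\tag{17}$$

This is the criterion of [2,5]. The tolerance allows for an infimum that is not attained.

**Theorem 4.** *Assume (2), and let the orders be nested or optimal.*

*(a) The conclusions of Theorem 3 hold along every sequence of integers on which $h_{f_{n-1}}-h_{f_n}\ge e^{-o(n)}$.*

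*(b) Such a sequence exists if and only if $f$ is not exceptional.*

*In particular, if $f$ is not exceptional,*

$$\limsup_{n\to\infty}\frac{\text{number of modes of }f_n}{n}=\frac12.$$

**Proof.** (a) For nested orders, take $\Lambda_n'=\Lambda_{n-1}$. For optimal orders, delete any positive element of $\Lambda_n$. Then (17) gives $h_{\Lambda_n'}\ge h_{f_{n-1}}-e^{-\gamma(n-1)}$. In both cases (14) holds.

(b) If there is no such sequence, then $h_{f_{n-1}}-h_{f_n}\le e^{-cn}$ for some $c>0$ and all large $n$. Summing and using Lemma 5 gives $h_{f_n}-h_f\le Ce^{-cn}$. By (3), $\|P_n-P_{n-1}\|\le Ce^{-cn/2}$. Lemma 3(b), with $M=\Lambda_n\cup\Lambda_{n-1}$ and $\varepsilon=c/4$, yields

$$|P_n(z)-P_{n-1}(z)|\le Ce^{-cn/4}e^{C|z|}.$$

So $P_n$ converges to an entire function of exponential type. This function extends $\varphi$, and $f$ is exceptional.

Conversely, let $f$ be exceptional. Since $\varphi(t)=O(1+|t|)$ on the real line, its conjugate indicator diagram is a segment of the imaginary axis. Pólya's representation ([19], Chapter 5) writes $\varphi(t)=\int e^{st}d\xi(s)$, where $\xi$ is a finite measure on a closed contour in $S$ around that segment.

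Use the pair attached to $(\Lambda_n,1/4)$. By (B1), Proposition 1(c) applies to $\Phi=\varphi$ and $\mu=\mu_n$. Lemma 7, with $q=f_n$ and $w=f$, gives $0\le h_{f_n}-h_f\le e^{-cn}$. The decrements are therefore exponentially small. □

**Remark 1.** In ([5], Section 5.3), moments are added until the entropy decrement becomes small. Theorem 4(a) shows the asymptotic cost of this rule under (2): as long as the decrement is not exponentially small, the density has nearly as many modes as (1) permits.

**Remark 2.** Exceptional densities exist. One may take $\varphi''(t)$ to be the negative multiple of $(\sin t/t)^4$ with integral $-(a+b)$, impose $\varphi'(-\infty)=a-1$, and normalize. For exceptional densities, the proof above gives geometric convergence in entropy for all admissible orders. We make no claim about their modes.

**Example 1.** Let $f(x)=(1+x)^{-2}$, so that $a=b=1$. This density is decreasing, and it is not exceptional because $\varphi(t)=-2\ln(1+e^t)$ is singular at $\pm i\pi$. Take $A=1/2$ and the nested orders $1/2,1/3,\dots,1/(n+1)$. Then $H_n^\pm\sim\pi n/2$.

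Along a subsequence, $f_n$ has $n/4+o(n)$ modes on each side of $x=1$. For most values of $\ln x$ in $[0,\pi n/2]$, it equals $\exp(-x^{1+o(1)})$, whereas $f(x)\sim x^{-2}$. Even so, $(1+x)\bar F_n(x)\to1$ uniformly for $x\le e^{n/\ln n}$.

Near the origin, Theorem 3(ii) gives $\sup|f_n-f|\ge1-o(1)$ along the same subsequence. Thus the uniform convergence asserted in ([5], Remark 1) can fail, even for a bounded analytic density.

## 6. Conclusions

For positive continuous densities with power-law behavior at both ends, and exact moments of orders bounded away from the tail index, we have obtained:

1. vanishing relative error of MaxEnt tail probabilities for $\ln x=o(n)$, for all choices of orders;
2. divergence of the number of modes, for all choices of orders, when the density is not exceptional;
3. the count $n/2+o(n)$, its division between the two ends, and the depth of the valleys, under the entropy condition (14);
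4. the validity of (14) along a subsequence, for nested or optimal orders and every nonexceptional density.

In this setting, the results support the confidence of [5] in MaxEnt probabilities. They also show that the oscillations criticized in [4] survive the optimal choice of fractional moments.

The results are asymptotic and give no bound for the small values of $n$ common in applications. We have not proved that the count $n/2+o(n)$ holds for all large $n$, even in Example 1. Light tails and sample moments are not treated.
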